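\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\ECR}{\mathrm{ECR}}
\newcommand{\ACR}{\mathrm{ACR}}
\newcommand{\Ls}{L_{\mathrm{s}}}
\newcommand{\La}{L_{\mathrm{a}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Resolution of Laplacian Spectral Distortion:
A Factorial Floor and Nearly Invisible Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein distance between Laplacian spectra certifies that a
graph was changed whenever it is positive, and Shen's trace excess
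likewise certifies that edges were both added and deleted. We ask how
small these quantities can be without vanishing. We prove that the
least positive distance between two graphs on $n$ vertices lies
between $(4/e)^n/n!$ and $2^n/n!$, apart from powers of $n$. The upper
bound comes from moving one edge in an explicit graph. When $4\mid n$,
the move changes the characteristic polynomial by exactly $\pm x^2$.
The trace excess has a much finer scale, with least positive value
$n^{-\Theta(n^2)}$: adding four edges and deleting one can lower the
algebraic connectivity by that amount while lowering no other
eigenvalue. For maximum degree $\kappa$ above an absolute constant,
the two scales are $\kappa^{-\Theta(n)}$ and $\kappa^{-\Theta(n^2)}$.
A pair of graphs on 50 vertices already has a positive excess below
$10^{-21}$.
\end{abstract}

\section{Introduction}

Distances between spectra are a common way to compare graphs
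\cite{GHL}. Shen \cite{Shen} studied the Wasserstein distance $\EMD$
between the Laplacian spectra of a graph and its reconstruction, and
showed that it is at least a rescaled change in edge count. The
surplus $X$, called the trace excess, is positive exactly when the two
sorted spectra cross. A crossing proves that edges were both added and
deleted.

Using this certificate means deciding whether a real number is zero,
which the experiments of \cite{Shen} do at tolerance $10^{-6}$. There
are finitely many graphs of each order, so some tolerance is correct
for all of them. We ask what it is. How close can two different
Laplacian spectra be, and how shallow can a crossing be?

Our main result is that the least positive $\EMD$ on $n$ vertices is
$\exp(-n\log n+O(n))$. This is far below the scale $2^{-O(n)}$
suggested by placing $2^{\binom n2}$ points in the cube $[0,n]^n$. The
graphs that reach it differ in the position of one edge. They are
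dense, but in a suitable orthonormal basis their Laplacians are
supported on a cycle with one chord, and moving the edge reverses a
single sign on that cycle.

When the edge count is preserved we have $X=\EMD$, so the certificate
has the same resolution. A net change of three edges already takes the
least positive $X$ down to $\exp(-\Theta(n^2\log n))$. The only
eigenvalue that moves against the others can be the Fiedler value, so
this is also the least nonzero difference between two algebraic
connectivities.

Prior work on nearby spectra follows a problem of Brualdi
\cite{Stev}, which concerns the distance from a given graph to its
nearest neighbor and the largest value of that distance
\cite{AJO,AZ}. We know of no earlier estimate of its least positive
value. The closest quantitative work is by Abrams, Landau,
Pommersheim, and Srivastava \cite{ALPS}. They build nonsymmetric
integer matrices of height $h$ with two eigenvalues at distance at
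most $h^{-n^2/16+o(n^2)}$, and $0$--$1$ matrices with distance at most
$2^{-n^2/64+o(n^2)}$. One close pair does not suffice here, since a
small $\EMD$ needs all $n$ pairs to be close and a small $X$
constrains the direction in which the other pairs move. Our lower
bounds are routine, and use moment comparison as in \cite{KV} and
integrality as in \cite{Mahler}. The contribution is the
constructions. They use the eigenbasis of threshold graphs
\cite{Merris,BSS}, band-width estimates in the spirit of
\cite{Last,Avila}, two-lifts \cite{BL}, interference in diamond chains
\cite{Vidal}, and Mignotte's device of raising a small root to a high
power \cite{Mignotte}.

\section{Spectral Bounds for the Least Distortion}

\subsection{Notation}

Let $G=(V,E)$ and $G'=(V,E')$ be simple graphs with $|V|=n$ and
Laplacians $L,L'$. Their eigenvalues are
$\lambda_1\le\dots\le\lambda_n$ and
$\lambda'_1\le\dots\le\lambda'_n$, and
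$\delta_i=\lambda'_i-\lambda_i$. The edit adds $a=|E'\setminus E|$
edges and deletes $d=|E\setminus E'|$, so $\sum_i\delta_i=2(a-d)$. As
in \cite{Shen}, put
\[
\EMD=\frac1n\sum_i|\delta_i|,\qquad X=\EMD-\frac2n|a-d|,
\]
and put $\ECR=|E'|/|E|$ and $\ACR=\lambda'_2/\lambda_2$ when these are
defined. If $S_+$ and $S_-$ are the sums of the positive and negative
parts of the $\delta_i$, then
\begin{equation}
nX=2\min(S_+,S_-).
\label{eq:X}
\end{equation}

Let $\varepsilon(n,\kappa)$ and $\xi(n,\kappa)$ be the least positive
values of $\EMD$ and $X$ over pairs with maximum degree at most
$\kappa$. We omit $\kappa$ when there is no degree restriction. All
eigenvalues lie in $[0,\min(n,2\kappa)]$.

For a symmetric matrix $T$, we write $T_A$ for the principal submatrix
on $A$ and $T_{-o}$ for the one omitting the index $o$. The
\emph{pattern} of $T$ is the graph of its nonzero off-diagonal
entries. We use Weyl's inequalities, Cauchy interlacing, and the fact
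that sorting minimizes the $\ell^1$ distance between two lists
\cite{Bhatia}. Implied constants are absolute.

\subsection{The arithmetic floor}

\begin{proposition}[Floor]
\label{prop:floor}
Let both spectra lie in $[0,\Lambda]$, where $\Lambda\ge4$.
\begin{enumerate}
\item[(i)] If $\EMD>0$, then $\EMD\ge n^{-3}(4/\Lambda)^n$.
\item[(ii)] If $\delta_i\ne0$, then $|\delta_i|\ge\Lambda^{1-n^2}$.
Hence $X>0$ implies $X\ge\frac2n\Lambda^{1-n^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), Newton's identities give a least $k\le n$ with
$\tr L^k\ne\tr L'^k$. Let $C$ be the monic Chebyshev polynomial of
degree $k$ for $[0,\Lambda]$. Its derivative has modulus at most
$k^2(\Lambda/4)^{k-1}$ on that interval. The number
$\tr C(L')-\tr C(L)=\tr L'^k-\tr L^k$ is a nonzero integer, so
$1\le k^2(\Lambda/4)^{k-1}\sum_i|\delta_i|$.

For (ii), $\delta_i$ is an eigenvalue of the integer matrix
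$L'\otimes I-I\otimes L$, which has order $n^2$ and norm at most
$\Lambda$. The product of its nonzero eigenvalues is a nonzero
integer. The bound on $X$ follows from \eqref{eq:X}.
\end{proof}

\subsection{Reversing one sign on a cycle}

Let $T$ be real symmetric, with off-diagonal entries in $[-1,1]$.
Suppose its pattern is a spanning cycle, possibly with one chord that
cuts off a triangle. An \emph{arc} is a nonempty proper set $A$ of
consecutive indices on the cycle that contains all or none of the
triangle. When $x-T_A$ is invertible, let $\gamma_A(x)$ be the entry
of $(x-T_A)^{-1}$ between the two ends of $A$. Cramer's rule gives
\begin{equation}
\gamma_A(x)=\sum_{P}\frac{\det(x-T_{A\setminus P})}{\det(x-T_A)}
\prod_{uv\in P}T_{uv},
\label{eq:path}
\end{equation}
where $P$ runs over the one or two paths in $A$ that join its ends.

\begin{lemma}[Sign reversal]
\label{lem:flux}
Let $T'$ be obtained by reversing the sign on one cycle edge outside
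the triangle. Suppose that every real $x$ has an arc $A$ with $x-T_A$
invertible and $|\gamma_A(x)|\le\eta$. Then the eigenvalues of $T$ and
$T'$ can be matched so that each moves by at most $2\pi\eta$.
\end{lemma}

\begin{proof}
Multiply the two entries of the chosen edge by $e^{i\theta}$ and
$e^{-i\theta}$. The resulting Hermitian family joins $T$ at $\theta=0$
to $T'$ at $\theta=\pi$. By Rellich's theorem \cite{Kato}, its
eigenvalues and unit eigenvectors have analytic branches. It suffices
to show that every eigenvalue branch has slope at most $2\eta$ in
modulus.

Consider a point where a branch has value $x$, and take the
corresponding arc $A$, with ends $p,q$. Exactly two edges $pu$ and
$qv$ leave $A$, where possibly $u=v$. Any two cycle edges outside the
triangle form an edge cut. Multiplying the coordinates on one side of
that cut by $e^{\pm i\theta}$ transfers the phase from one edge to the
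other. After complex conjugation if necessary, we may therefore assume
that the $(u,p)$ entry is $T_{up}e^{i\theta}$ and that no other edge
carries a phase.

With $R=(x-T_A)^{-1}$, the unit eigenvector $\psi$ satisfies
\[
\psi_p=R_{pp}T_{up}e^{-i\theta}\psi_u+\gamma_A(x)T_{vq}\psi_v .
\]
The slope is
$2\operatorname{Re}(ie^{i\theta}T_{up}\overline{\psi_u}\psi_p)$. The
first term of $\psi_p$ contributes nothing because $R_{pp}$ is real.
The second contributes at most $2\eta$ in modulus.
\end{proof}

\subsection{Attainment of the floor}

Doubling the vertices would embed a signed cycle in a Laplacian, but
would lose half of the exponent. The following graphs put all $n-1$
nontrivial dimensions on the cycle.

\begin{definition}[Toggled threshold pair]
\label{def:pair}
Let $n=2N+2$. Level $0$ is $\{u_0\}$, level $j$ is $\{u_j,w_j\}$ for
$1\le j\le N$, and level $N+1$ is $\{u_{N+1}\}$. In the threshold
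graph $H$, two vertices are adjacent when the maximum of their levels
is odd. Obtain $G$ from $H$ by toggling the pairs
\[
u_{j-1}u_j\ \ (1\le j\le N+1),\qquad w_{j-1}w_j\ \ (2\le j\le N).
\]
Obtain $G'$ in the same way, with $u_0w_1$ toggled in place of
$u_0u_1$.
\end{definition}

Here $a=d=1$, and both graphs are connected. Put
$\beta_j=(-1)^{j+1}j$ and $\alpha_j=\sqrt{(2j+1)/(2j-1)}$.

\begin{lemma}[Cycle form]
\label{lem:cycle}
Let $N\ge2$. In an orthonormal basis
$g_1,\dots,g_N,f_1,\dots,f_{N+1}$ of $\mathbf1^\perp$, the operator
$L-\frac n2I$ has a matrix $T=B+Q$ with the following properties.
\begin{enumerate}
\item[(i)] $B$ is diagonal, with entry $\beta_j$ at $g_j$ and $f_j$,
and $\|Q\|\le2$.
\item[(ii)] The pattern of $T$ is the cycle
$g_1,\dots,g_N,f_{N+1},f_N,\dots,f_1$ with the chord $g_Nf_N$. All
off-diagonal entries lie in $[-1,1]$. For $2\le j\le N$, those on
$g_{j-1}g_j$ and $f_{j-1}f_j$ have moduli $1$ and
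$\alpha_j/\alpha_{j-1}$.
\item[(iii)] For $1<j<N$, the diagonal entry of $Q$ is $0$ at $g_j$
and $(-1)^j(\alpha_j^2-\alpha_j^{-2})$ at $f_j$.
\item[(iv)] Passing to $G'$ only reverses the sign on $g_1f_1$.
Moreover, $\det(x-L)-\det(x-L')$ is $\pm x^2$ if $4\mid n$, and
$\pm x(x-n)$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_j$ be the uniform probability vector on level $j$, and $\pi_j$
the one on the union of levels $0,\dots,j$. Put
$g_j=(e_{u_j}-e_{w_j})/\sqrt2$, and let $f_j$ be the unit vector along
$m_j-\pi_{j-1}$. These vectors are orthonormal.

Both $g_j$ and $f_j$ have sum zero, vanish above level $j$, and are
constant below it. They are therefore Laplacian eigenvectors of $H$.
The eigenvalue is the number of vertices in odd levels above $j$,
plus, if $j$ is odd, the number of vertices in levels $0,\dots,j$. The
odd levels contain $n/2$ vertices in total, so this equals
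$n/2+\beta_j$. The pairs added to $H$ form a matching, as do the pairs
deleted from it. Thus $Q$ is a difference of two positive semidefinite
matrices of norm at most $2$, which proves (i).

For $1\le j\le N$ we have
\[
\sqrt2(m_j-\pi_{j-1})=\alpha_jf_j,\quad
\sqrt2(m_j-\pi_j)=\alpha_j^{-1}f_j .
\]
Write $[v]=vv^\top$. For $2\le j\le N$, replace the incidence vectors
of the two pairs toggled between levels $j-1$ and $j$ by their sum and
difference, each divided by $\sqrt2$. This gives
\begin{align*}
Q={}&-\tfrac12[g_1+\alpha_1f_1]
+\sum_{j=2}^N(-1)^j[g_j-g_{j-1}]\\
&+\sum_{j=2}^N(-1)^j[\alpha_jf_j-\alpha_{j-1}^{-1}f_{j-1}]+s[v],
\end{align*}
where $s=(-1)^{N+1}$ and
\[
v=\sqrt{\tfrac n{n-1}}\,f_{N+1}
-\tfrac1{\sqrt2}\bigl(g_N+\alpha_N^{-1}f_N\bigr).
\]
For $G'$ the first term becomes $-\frac12[-g_1+\alpha_1f_1]$. This
proves (ii), (iii), and the first claim of (iv).

In $\det(y-T)$, the terms that change sign come from the two cycles
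through $g_1f_1$, each taken in two orientations. Their common edges
have product $\pm\alpha_N/2$. Let $v_1,v_2,v_3$ be the coordinates of
$v$ at $g_N,f_N,f_{N+1}$. The routes through the chord and through
$f_{N+1}$ together contribute
\[
sv_1v_2(y-\beta_{N+1}-sv_3^2)+v_1v_2v_3^2
=\frac{s(y-\beta_{N+1})}{2\alpha_N}.
\]
The determinant therefore changes by $\pm(y-\beta_{N+1})$. Substitute
$y=x-n/2$ and multiply by $x$ for the eigenvector $\mathbf1$.
\end{proof}

\begin{theorem}[Factorial resolution]
\label{thm:main}
There is a constant $C$ such that, for all $n\ge4$,
\[
n^{-3}\,\frac{(4/e)^n}{n!}\;\le\;\varepsilon(n)\;\le\;
n^{C}\,\frac{2^n}{n!}.
\]
The upper bound is witnessed by connected graphs with $a=d=1$.
\end{theorem}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:floor}(i) and
$n!\ge(n/e)^n$. For the upper bound, joining a new vertex to all
vertices of both graphs preserves $\sum_i|\delta_i|$, so we may take
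$n$ even. The graphs of Definition~\ref{def:pair} are not cospectral,
by Lemma~\ref{lem:cycle}(iv) or, for $n=4$, by
Example~\ref{ex:small}. Fix a large integer $J$. By enlarging $C$ we
may assume $N>10J$.

We will find, for each real $x$, an arc $A$ with
\begin{equation}
|\det(x-T_A)|\ge n^{-O(1)}\,n!/2^n,
\label{eq:goal}
\end{equation}
where $A$ contains the triangle only if $|x|\le N$. The numerators in
\eqref{eq:path} are then $O(n)$, and Lemma~\ref{lem:flux} finishes the
proof.

Call an index set $F$ \emph{distant} if it omits $O(1)$ indices and
$|x-B_{uu}|\ge3$ for all $u\in F$. For such a set, Weyl's inequality
gives $\|(x-T_F)^{-1}\|\le1$ and
\[
|\det(x-T_F)|\ge\prod_{u\in F}\bigl(|x-B_{uu}|-2\bigr).
\]
Distinct diagonal entries of $B$ differ by at least $2$, and each
occurs at most twice. The $i$th smallest factor is therefore at least
$\max(1,(i-6)/2)$. Hence every distant set satisfies \eqref{eq:goal}.

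If $|x|\le J$, the indices at levels at least $J+3$ form a distant
arc. If $|x|\ge N-5$, those at levels at most $N-8$ do.

In the remaining case, choose $j$ with $|x-\beta_j|\le1$, so that
$J\le j\le N-5$, and put $\sigma=(-1)^{j+1}$. An arc that omits few
indices cannot in general avoid both $g_j$ and $f_j$. We show that
omitting one of them is enough.

Let $W$ consist of the six indices at levels $j-2,j,j+2$. Its
complement $F$ is distant. With $R=(x-T_F)^{-1}$ and
$R_0=(x-B_F)^{-1}$,
\[
R=R_0+R_0(Q_F+Q_FRQ_F)R_0 .
\]
Every neighbor $u$ of $W$ in the pattern has
$x-B_{uu}=2\sigma j+O(1)$. On these neighbors, $R$ thus equals
$\frac{\sigma}{2j}I+O(j^{-2})$.

Consider the Schur complement $S=x-T_W-T_{WF}RT_{FW}$. The matrix
$T_W$ is diagonal, and each index of $W$ has two neighbors, joined to
it by entries of modulus $1+O(1/j)$. Also
$\alpha_i^2-\alpha_i^{-2}=2/j+O(j^{-2})$ for $|i-j|\le2$. So the
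off-diagonal entries of $S$ are $O(1/j)$, and
Lemma~\ref{lem:cycle}(iii) gives, for $i=j-2,j,j+2$,
\begin{align*}
S_{g_ig_i}&=x-\beta_i-\sigma/j+O(j^{-2}),\\
S_{f_if_i}&=x-\beta_i+\sigma/j+O(j^{-2}).
\end{align*}
These implied constants do not depend on $J$.

Since $|x-\beta_{j\pm2}|\ge1$, for large $J$ the block of $S$ at
levels $j\pm2$ has an inverse of norm at most $2$. Eliminating this
block changes the two diagonal entries at level $j$ by $O(j^{-2})$.
They still differ by $2/j+O(j^{-2})$, so one of them has modulus at
least $1/(2j)$. Let $A$ be the arc that omits only the other index at
level $j$. The Schur determinant formula gives
\[
|\det(x-T_A)|\ge\frac1{2j}\cdot2^{-4}\,|\det(x-T_F)|,
\]
which proves \eqref{eq:goal}.
\end{proof}

\begin{example}[The smallest pairs]
\label{ex:small}
For $n=4$, Definition~\ref{def:pair} gives the path and the star.
Their polynomials are $x^4-6x^3+10x^2-4x$ and $x^4-6x^3+9x^2-4x$. For
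$n=6$ the two graphs have $20$ and $21$ spanning trees, in agreement
with a difference of $\pm x(x-6)$. For every even $n$ the pair
satisfies $\tr L^k=\tr L'^k$ for all $k\le n-3$.
\end{example}

\section{Resolution of the Mixing Certificate}

\subsection{Lifts and bounded degree}

Let $M$ be a symmetric integer matrix with connected pattern and
off-diagonal entries in $\{0,\pm1\}$. Call its indices \emph{nodes},
and choose $\omega_u\in\{0,1\}$ for each node so that
\[
k_u=M_{uu}-\sum_{v\ne u}|M_{uv}|-2\omega_u\ge0 .
\]
Let $K$ be a positive integer with $\max_uk_u\le K\le\sum_uk_u$.

\begin{definition}[Lift]
The \emph{lift} of $M$ has two vertices $u,\bar u$ for each node and
$K$ further vertices called hubs. An off-diagonal entry $M_{uv}=-1$
gives the edges $uv,\bar u\bar v$, and an entry $M_{uv}=1$ gives
$u\bar v,\bar uv$. The \emph{rung} $u\bar u$ is present when
$\omega_u=1$. Taking the nodes in turn, we join both $u$ and $\bar u$
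to the next $k_u$ hubs in cyclic order.
\end{definition}

The lift is connected. Each vertex $u$ or $\bar u$ has degree at most
$M_{uu}$, and each hub has degree at most $2\lceil\sum_uk_u/K\rceil$.

For any graph invariant under the simultaneous swap
$u\leftrightarrow\bar u$, the Laplacian splits as $\Ls\oplus\La$ on
the symmetric and antisymmetric vectors. In the basis
$(e_u-e_{\bar u})/\sqrt2$ we have $(\La)_{uv}=L_{uv}-L_{u\bar v}$, so
the lift has $\La=M$. Toggling a rung, or reversing an off-diagonal
sign of $M$, preserves the Laplacian quadratic form on symmetric
vectors. It therefore preserves $\Ls$.

\begin{proposition}[Distortion at bounded degree]
\label{prop:degree}
For $4000\le\kappa\le n$,
$\varepsilon(n,\kappa)=\kappa^{-\Theta(n)}$.
\end{proposition}

\begin{proof}
The lower bound is Proposition~\ref{prop:floor}(i). Put
$m=\lfloor n/10\rfloor$ and $h=\lfloor\kappa/2\rfloor$. Let $M$ have
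entries $1$ along a cycle of length $2m$, with diagonal $2$ on one
half and $h+2$ on the other. Reverse one off-diagonal sign to obtain
$M'$, and lift both matrices with no rungs and $n-4m$ hubs. The lifts
have maximum degree at most $\kappa$ and share $\Ls$. They are not
cospectral, since $\det M-\det M'=\pm4$.

For each $x$, one half $A$ of the cycle has its diagonal at distance
at least $h/2$ from $x$. By \eqref{eq:path},
$|\gamma_A(x)|\le(h/2-2)^{-m}$, and Lemma~\ref{lem:flux} applies.
\end{proof}

\subsection{A single crossing}

Let $G$ be a lift of $M$ with distinct nodes $o,z,p_1,p_2$, where $z$
has a rung. Suppose each \emph{probe} $p_j$ has diagonal entry $t-1$
and has $z$ as its only neighbor in the pattern. The \emph{probe edit}
deletes the rung $z\bar z$ and adds the four missing edges between
$\{z,\bar z\}$ and $\{p_1,\bar p_1,p_2,\bar p_2\}$. It gives a
connected graph $G'$ with $a=4$ and $d=1$. Let $M_0$ be $M$ without
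the probes, and let $\mu,\mu_0$ be the largest eigenvalues of $M,M_0$.

\begin{lemma}[Single crossing]
\label{lem:cross}
Suppose that $M_{-o}\preceq tI$ and $\mu_0>\max(t,\|\Ls'\|)$. Then $M$
has a unique eigenvector $\psi$ for $\mu$ with $\psi_o=1$. If
$\psi_z\ne0$, then $\delta_i\ge0$ for all $i<n$, and
\[
0<\tfrac n2X=-\delta_n\le2\psi_z^2 .
\]
\end{lemma}

\begin{proof}
By interlacing, $\mu\ge\mu_0$, and each of $M,M_0$ has exactly one
eigenvalue above $t$. The corresponding eigenvector cannot vanish at
$o$, which gives $\psi$.

The edit produces $\La'=M_0\oplus tI_2$ and $\Ls'\succeq\Ls$. So the
largest eigenvalues of $L,L'$ are $\mu,\mu_0$. List the eigenvalues of
$M_0$ as $\mu_0>\nu_2\ge\nu_3\ge\cdots$. Those of $\La'$ are then
$\mu_0,t,t,\nu_2,\nu_3,\dots$. The second and third largest
eigenvalues of $M$ are at most $t$, and its $(i+2)$th largest is at
most $\nu_i$ by interlacing. Thus, apart from the largest, the
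eigenvalues of $L$ are matched with eigenvalues of $L'$ that are at
least as large. This gives $\delta_i\ge0$ for $i<n$.

We have $\psi_{p_j}=\pm\psi_z/(\mu-t+1)\ne0$. If $\mu_0=\mu$, a top
eigenvector of $M_0$ padded with zeros would be a multiple of $\psi$,
which is impossible. Hence $\delta_n<0$. The restriction $\phi$ of
$\psi$ to the nodes of $M_0$ has $\|\phi\|\ge1$ and
\[
\phi^\top M_0\phi=\mu\|\phi\|^2-\frac{2\psi_z^2}{\mu-t+1},
\]
so $\mu-\mu_0\le2\psi_z^2$. Finally $S_+-S_-=6$, and \eqref{eq:X}
gives $nX=2S_-=-2\delta_n$.
\end{proof}

\begin{example}[A hidden crossing on 50 vertices]
\label{ex:fifty}
Let the pattern of $M$ be a path $o=s_0,s_1,\dots,s_{11}=z$, with nine
leaves at $o$ and two probes at $z$, and let the entries on its edges
be $1$. The diagonal is $12$ at $o$, $1$ at the leaves, $2$ inside the
path, $5$ at $z$, and $7$ at the probes. Lift with rungs at
$o,z,p_1,p_2$ and four hubs, so that $n=50$ and $t=8$.

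Gershgorin's theorem gives $M_{-o}\preceq8I$, and $\mu_0>M_{oo}=12$.
In $G'$ without its rungs, the degrees at the ends of any edge sum to
at most $12$. The largest such sum bounds the Laplacian norm
\cite{AM}, so $\|\Ls'\|\le12$. Solving the eigenvector equations from
$z$ backwards gives $0<\psi_z/\psi_{s_{10}}<1/6$ and
$0<\psi_{s_i}/\psi_{s_{i-1}}<1/9$ for $1\le i\le10$. Hence
\[
\EMD=0.12+X,\qquad 0<X\le9^{-20}/450<10^{-21}.
\]
\end{example}

\subsection{Attainment of the finer scale}

In Example~\ref{ex:fifty} the eigenvector decays by a constant factor
per step. We now replace the path by a chain that transmits nothing at
one integer $c$, and place the top eigenvalue exponentially close to
$c$. The factor per step is then itself exponentially small.

\begin{theorem}[Least trace excess]
\label{thm:excess}
For $4000\le\kappa\le n$, $\xi(n,\kappa)=\kappa^{-\Theta(n^2)}$. The
upper bound is witnessed by connected graphs with $a=4$ and $d=1$ for
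which $\delta_n$ is the only negative difference.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:floor}(ii). Let $k$ be the
largest multiple of $6$ with $5k^2/3+1\le\kappa/4$, and put
\[
h=k^2,\qquad c=5h/3+1,\qquad r=\lfloor n/100\rfloor .
\]
Then $k\ge24$ and $h=\Theta(\kappa)$.

\emph{Construction.} We describe $T=cI-M$. Its entries on pattern
edges are $1$ unless stated otherwise.
\begin{itemize}
\item The spine nodes are $o=s_0,s_1,\dots,s_r=z$. They are pairwise
nonadjacent, with diagonal $1$ at $o$ and $h$ elsewhere.
\item For each $1\le i\le r$, five bridge nodes are adjacent to
$s_{i-1}$ and $s_i$. Two have diagonal $h$. The other three have
diagonal $3h/2$ and entry $-1$ towards $s_i$.
\item Two paths of $r$ nodes hang from $o$. Their first nodes have
diagonals $h+1+k$ and $h+1-k$, and the others have $h+2$.
\item There are $c-11$ leaves at $o$, with diagonal $c-1$.
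\item There are two probes at $z$, with diagonal $h-k+1$.
\end{itemize}
Thus $t=c-h+k\le0.45c$. Put rungs at $o$ and $z$. Then $k_o=1$ and the
leaves have $k_u=0$. The other $8r+2$ nodes have $0\le k_u\le t$, with
$k_u\ge300$ on the two paths.

Take $K=n-16r-2c+16\ge n/3$ hubs. This choice is admissible and gives
$n$ vertices in total. Each hub has degree at most $0.3c+2$. In both
$G$ and $G'$, the vertices $o,\bar o$ have degree $c-2$, and all other
degrees are at most $0.45c$. Gershgorin's theorem gives
$T_{-o}\succeq(h-k)I$, that is, $M_{-o}\preceq tI$.

\emph{The symmetric part.} Delete the rung at $o$ from $G'$, which
preserves $\Ls'$. For any positive weights $w$, the Laplacian norm is
at most $\max_v(\deg v+\sum_{u\sim v}w_u/w_v)$. Take weight $c-2$ at
$o,\bar o$, weight $1$ at their leaves, and weight $40$ elsewhere. The
expression equals $c-1$ at a leaf and $c-3+(c+309)/(c-2)$ at
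$o,\bar o$. Elsewhere it is at most $0.9c+2c/40$. Hence
$\|\Ls'\|\le c-1$.

\emph{The top eigenvalue.} Let $\eta$ be the Schur complement of
$T_{-o}$ in $T$. Eliminating the first five bridge nodes subtracts
$4/h$ from $T_{oo}$. It creates no entry between $o$ and $s_1$,
because $2/h=3/(3h/2)$, so the rest of the chain contributes nothing.
The leaves subtract $1-6/h$. Therefore
\[
\eta=\frac2h-\sum_{\pm}\frac1{h+1\pm k-\rho_{r-1}},
\]
where $\rho_0=0$ and $\rho_j=1/(h+2-\rho_{j-1})$.

Let $\rho<1/h$ be the smaller root of $\rho+\rho^{-1}=h+2$. Put
$y=h+1-\rho=(1-\rho)/\rho$. Then $k^2=\rho y^2$, so
\[
\frac1{y+k}+\frac1{y-k}=\frac2{y(1-\rho)}=\frac2h .
\]
From $\rho-\rho_j=\rho\rho_j(\rho-\rho_{j-1})$ we get
$0<\rho-\rho_{r-1}\le\rho^{2r-1}$. Comparing the last two displays,
\[
0<\eta\le\frac{2\rho^{2r-1}}{(h-k)^2}\le h^{-2r}.
\]
Thus $T$ is positive definite. Since $\eta$ is the minimum of its
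quadratic form over vectors equal to $1$ at $o$, its least eigenvalue
$\tau=c-\mu$ lies in $(0,\eta]$. Removing the probes does not change
$\eta$, so $\mu_0\ge c-\eta>c-1$. The hypotheses of
Lemma~\ref{lem:cross} hold.

\emph{Decay along the spine.} Write $\psi_i=\psi_{s_i}$ and
$\psi_{r+1}=0$. Eliminating the bridges and probes from
$T\psi=\tau\psi$ gives
\[
D_i\psi_i=\zeta\,(\psi_{i-1}+\psi_{i+1})\qquad(1\le i\le r),
\]
where $D_i\ge h-\tau-10/(h-k)\ge2$ and
\[
\zeta=\frac2{h-\tau}-\frac3{3h/2-\tau}
=\frac{\tau}{(h-\tau)(3h/2-\tau)} .
\]
In particular $0<\zeta<\tau<1$. Downward induction on $i$ shows that
$\psi_i=q_i\psi_{i-1}$, where $q_{r+1}=0$ and
$q_i=\zeta/(D_i-\zeta q_{i+1})\in(0,\tau)$. Hence
$0<\psi_z\le\tau^r\le h^{-2r^2}$, and Lemma~\ref{lem:cross} gives
$0<X\le\frac4nh^{-4r^2}$.
\end{proof}

\begin{corollary}[Connectivity diagnostics]
\label{cor:acr}
For $n\ge4000$, the least nonzero difference between the algebraic
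connectivities of two graphs on $n$ vertices is $n^{-\Theta(n^2)}$.
There is an edit of a connected graph with $a=4$ and $d=1$ such that
\[
0<1-\ACR=n^{-\Theta(n^2)},\qquad \delta_i\ge0\ \text{ for all }i\ne2.
\]
\end{corollary}

\begin{proof}
Take the pair of Theorem~\ref{thm:excess} with $\kappa=n$, and edit
the complement of $G'$ into the complement of $G$. This preserves $a$
and $d$. For $i\ge2$, the $i$th eigenvalue of a complement is
$n-\lambda_{n+2-i}$, so the new differences are the numbers
$\delta_{n+2-i}$. Both Fiedler values lie in $[3n/4,n]$. The lower
bound is Proposition~\ref{prop:floor}(ii).
\end{proof}

\section{Discussion and Conclusion}

The results determine the accuracy that the certificate of \cite{Shen}
requires in the worst case. Suppose that $n$, $|E|$ and $\ECR$ are
reported exactly, and that $\EMD$ is reported with an additive error.
If the error is below half the least positive excess, then $X>0$ can
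be decided. If it exceeds the excess of one of our pairs, that pair
cannot be distinguished from an unchanged graph or from a pure
addition of three edges. When $\ECR=1$, therefore, $n\log_2n+O(n)$
bits are necessary and sufficient. In general the number is
$\Theta(n^2\log n)$. By Corollary~\ref{cor:acr}, the coarser test of
\cite{Shen}, which compares $\ECR$ and $\ACR$ with $1$, needs the same
order of precision.

Theorem~\ref{thm:main} and Proposition~\ref{prop:degree} also hold, up
to powers of $n$, for every $\ell^p$ distance between sorted Laplacian
spectra with $p\ge1$, since these distances agree within a factor $n$.

\paragraph{Limitations}
Theorem~\ref{thm:main} identifies the leading term of
$\log\varepsilon(n)$, but leaves the base of the remaining exponential
factor between $4/e$ and $2$. Proposition~\ref{prop:degree} and
Theorem~\ref{thm:excess} determine their exponents only up to constant
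factors and do not cover small $\kappa$. The constructions are worst
cases. Example~\ref{ex:fifty} shows that tolerance $10^{-6}$ can miss
a crossing at a graph size used in \cite{Shen}, but not that any
output reported there was misclassified.

\paragraph{Conclusion}
Two different Laplacian spectra of order $n$ are at least
$n^{-(1+o(1))n}$ apart, and moving a single edge can attain that
scale. A crossing between them can be as shallow as
$n^{-\Theta(n^2)}$, even when the edit changes five edges and only the
algebraic connectivity decreases.

\end{document}
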